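\documentclass{article}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\F}{\mathbf F}
\renewcommand{\P}{\mathbf P}
\newcommand{\G}{\mathbf G}
\renewcommand{\H}{\mathbf H}
\newcommand{\X}{\mathsf X}
\newcommand{\Meet}{\mathsf M}
\newcommand{\Op}{\mathsf O}
\newcommand{\Cl}{\mathsf C}
\newcommand{\near}{\mathit{near}}
\newcommand{\low}{\mathit{low}}
\newcommand{\site}{\mathit{site}}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\vect}{\overrightarrow}

\title{The temporal logic of `after' is $\Pi^1_2$-hard on every strongly causal spacetime of dimension at least three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the basic temporal logic of smooth spacetimes, flat or curved, with irreflexive lightspeed-or-slower accessibility (the relation `after'). For each $n\geq3$, we prove that validity is $\Pi^1_2$-hard over every class of $n$-dimensional spacetimes in which some member is strongly causal at some point. Thus the logics of Schwarzschild spacetime, of de Sitter spacetime, and of the class of all four-dimensional spacetimes are not recursively axiomatisable. For this accessibility relation, the result raises the EXPTIME lower bound of Hirsch and McLean and removes their assumption of flatness. For $n=3$ we prove a matching upper bound for $\Sigma^1_2$-definable classes of spacetimes without closed causal curves. In particular, the logic of all strongly causal three-dimensional spacetimes is $\Pi^1_2$-complete.
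\end{abstract}

\section{Introduction}

In relativity, the future of an event consists of the events that it can influence. Reasoning about past and future therefore depends on the geometry of spacetime. Most logical work on this dependence concerns Minkowski spacetime, where gravity is absent. One would like to know whether the difficulty of such reasoning comes from the exact symmetries of that model, or persists however spacetime is curved.

A \emph{spacetime} is a connected smooth manifold $V$ (Hausdorff and second countable) with a smooth time-oriented metric $\ip\cdot\cdot$ of signature $(+,-,\dots,-)$. Its dimension $n$ includes time. Causal and timelike curves are future-directed, piecewise smooth and non-constant. Our frames are the structures $(V,<)$, where
\[x<y\iff\text{there is a causal curve from $x$ to $y$.}\]
This is irreflexive lightspeed-or-slower accessibility, also called \emph{after}. (We keep the name even when closed causal curves make some points reflexive.) We write $x\leq y$ if $x<y$ or $x=y$, and $x\prec y$ if there is a timelike curve from $x$ to $y$. A set is \emph{causally convex} if it contains every causal curve between its points, and $V$ is \emph{strongly causal at $p$} if $p$ has arbitrarily small causally convex open neighbourhoods. Globally hyperbolic spacetimes, for example, are strongly causal everywhere.

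Formulas belong to Prior's language, with Boolean connectives and the operators $\F$ and $\P$, interpreted by $<$ and its converse. Their duals are $\G$ and $\H$. Valuations are arbitrary. The \emph{logic} of a class of spacetimes is the set of formulas valid on all its members.

The future fragments of the logics of Minkowski spacetime were determined by Goldblatt \cite{Go} for $\leq$, and by Shapirovsky and Shehtman \cite{SS02} for $\prec$. Suzuki \cite{Su} has recently proved strong completeness in both cases. Lewis and van der Schaaf \cite{LS} study future fragments over general spacetimes, particularly for $<$. With both $\F$ and $\P$, the logic of two-dimensional Minkowski spacetime is PSPACE-complete \cite{HR,HM18}, and Hirsch \cite{Hi} gives finitely many axioms for $(\R^2,<)$. Hirsch and Reynolds \cite{HR} conjectured that the logic of $(\R^3,<)$ is undecidable. The closest earlier result is the theorem of Hirsch and McLean \cite{HM22} that validity over Minkowski spacetime of dimension $n\geq3$ is EXPTIME-hard, for $<$, for $\prec$, and for their reflexive closures. We know of no better published bound.

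We prove that, for $n\geq3$ and the relation $<$, \emph{the logic of any class of $n$-dimensional spacetimes is $\Pi^1_2$-hard, provided that some member is strongly causal at some point} (Theorem~\ref{thm:spacetime}). The conjecture of Hirsch and Reynolds is a special case. The hypothesis on dimension is needed by \cite{HR}. Some hypothesis on causality is also needed, since in G\"odel's spacetime $<$ is the universal relation. In dimension three the bound is exact for $\Sigma^1_2$-definable classes without closed causal curves (Theorem~\ref{thm:upper}). We make no claim about the other three relations of \cite{HM22}, and we prove no upper bound for $n\geq4$.

A general spacetime has no symmetries, may have holes, and need not admit a definable universal modality. Our reduction therefore takes place in an arbitrarily small neighbourhood of one point $p$. A formula forces $n+1$ null hypersurfaces to pass through $p$. Some of them intersect in a curve, and following light rays around a circuit of hypersurfaces maps this curve to itself. The map copies each configuration of a machine onto the next, and the configurations converge to $p$.

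Section~\ref{sec:machines} presents the machines. Section~\ref{sec:local} shows how formulas describe the geometry near a point, and Section~\ref{sec:reduction} gives the reduction. Section~\ref{sec:frames} constructs the required hypersurfaces in an arbitrary spacetime. The upper bound is in Section~\ref{sec:upper}, and Section~\ref{sec:problems} collects some questions.

\section{Machines that insert squares}\label{sec:machines}

\noindent\emph{Machines.} We use nondeterministic Turing machines whose finite tape can grow anywhere. A machine has finite sets $Q$ of states and $\Gamma$ of letters, with a blank $\sqcup\in\Gamma$ and a distinguished state $q_*$. A \emph{configuration} is a finite word over $\Gamma\cup(Q\times\Gamma)$ with exactly one letter from $Q\times\Gamma$. An instruction $(q,a,q',a',D)$, for $D=\mathrm L,\mathrm R,\mathrm I$ respectively, permits the rewriting
\[b\,(q,a)\mapsto(q',b)\,a',\qquad (q,a)\,b\mapsto a'\,(q',b),\qquad (q,a)\mapsto a'\,(q',\sqcup),\]
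where $b\in\Gamma$. In the last case, an \emph{insertion}, the second letter occupies a new square.

\smallskip\noindent\emph{Limit orders.} Squares keep their identity and relative order during a run. The squares that ever occur in an infinite run thus form a countable linear order, its \emph{limit order}.

\begin{lemma}\label{lem:machine}
Let $A\subseteq\omega$ be $\Sigma^1_2$. From $e\in\omega$ one can compute a machine with the following properties.
\begin{enumerate}[(a)]
\item If $e\in A$, some infinite run has a well-ordered limit order and enters $q_*$ by an insertion infinitely often.
\item If $e\notin A$, then for every infinite run from any configuration in state $q_*$, the limit order contains a copy of $\mathbb Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the normal form for $\Sigma^1_2$ sets \cite[Ch.~16]{Ro}, there is a computable $R$ with
\[e\in A\iff\exists X\in2^\omega\ \forall Y\in\omega^\omega\ \exists k\ R(e,X{\restriction}k,Y{\restriction}k).\]
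Let $T^X$ be the tree of those $\nu\in\omega^{<\omega}$ for which $R(e,X{\restriction}k,\lfloor\nu/2\rfloor{\restriction}k)$ fails for all $k\leq|\nu|$. Here $\lfloor\nu/2\rfloor$ is taken entrywise. Give $T^X$ the Kleene--Brouwer order: proper extensions come earlier, and incompatible sequences are ordered lexicographically.

If $e\in A$, then some $T^X$ has no infinite branch, and so is well-ordered. If $e\notin A$, then every $T^X$ has an infinite branch and, because of the halving, contains a copy of the full binary tree. It then contains a copy of $\mathbb Q$, given by the words $w01$ with $w\in\{00,11\}^*$.

Enumerate $\omega^{<\omega}$ computably and without repetition as $\nu_0,\nu_1,\dots$, with $|\nu_i|\leq i$. The machine works in rounds, using $q_*$ only to start a round. It first checks that the head is on the last blank of a subword
\[{\vdash}\ \bullet^{j}\ {*}\ \xi\ {\sqcup}\cdots{\sqcup}\ {\dashv}\]
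in which $\xi$ is a binary word, of length $k$ say. From then on it stays between these two end markers, and obtains working space by inserting squares immediately before $\dashv$. It checks that $j$ is the number of $i<k$ with $\nu_i\in T^X$, for $X$ extending $\xi$. If a check fails, it halts.

Regard the $\bullet$-squares as representing these $j$ nodes, in Kleene--Brouwer order. The machine appends a guessed bit to $\xi$. If $\nu_k\in T^X$, it inserts a $\bullet$-square at the position that $\nu_k$ should occupy. Finally it blanks its working space, and enters $q_*$ by inserting a square before $\dashv$.

Every round is finite. An infinite run from state $q_*$ therefore determines some $X$, and its $\bullet$-squares are ordered like $T^X$. This gives (b). Starting from ${\vdash}\,{*}\,(q_*,\sqcup)\,{\dashv}$, any $X$ can be guessed, and the limit order is $1+T^X+1+\omega+1$. This gives (a).
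\end{proof}

\noindent\emph{Tiles.} We describe single steps by Wang tiles, written as (left, down, up, right). The vertical colour $\varepsilon$ means that a square did not previously exist. The tiles are:
\begin{itemize}
\item the \emph{separator} $(r,\#,\#,l)$;
\item the copying tiles $(l,b,b,l)$ and $(r,b,b,r)$, for $b\in\Gamma$;
\item for each instruction $(q,a,q',a',D)$, the acting tile $(l,(q,a),a',(q',D))$ if $D\neq\mathrm L$, and $((q',\mathrm L),(q,a),a',r)$ if $D=\mathrm L$;
\item for $q'\in Q$ and $b\in\Gamma$, the receiving tiles
\[(l,b,(q',b),(q',\mathrm L)),\quad((q',\mathrm R),b,(q',b),r),\quad((q',\mathrm I),\varepsilon,(q',\sqcup),r).\]
\end{itemize}
The last of these, with $q'=q_*$, is the \emph{marked} tile.

In a horizontally matching sequence, the tiles between two consecutive separators form a \emph{row}. A row consists of copying tiles and one adjacent pair of an acting and a receiving tile. Its down colours, with $\varepsilon$ deleted, spell a configuration, and its up colours spell a successor of that configuration. Every step of the machine arises from a row. Any two marked tiles in a matching sequence have a separator between them.

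\section{Null hypersurfaces near a point}\label{sec:local}

Fix a spacetime $V$ of dimension $n\geq3$ and a point $p$. \emph{Near $p$} means in a sufficiently small neighbourhood of $p$, which we may shrink finitely many times. Lengths and $O$-estimates refer to normal coordinates centred at $p$. We use the following standard facts; for the first two see \cite[Chs.~5, 10, 14]{ON}.

\begin{enumerate}[label=(G\arabic*)]
\item The relation $\prec$ is open. If $x\leq y\prec z$ or $x\prec y\leq z$, then $x\prec z$. Unless $x\prec y$, every causal curve from $x$ to $y$ is, up to parametrisation, an unbroken null geodesic.

\item Every point has a convex normal neighbourhood $W$. For $x,y\in W$, the vector $\vect{xy}=\exp_x^{-1}(y)$ is future causal (future timelike) if and only if a causal (timelike) curve runs from $x$ to $y$ within $W$. The function $\sigma(x,y)=\ip{\vect{xy}}{\vect{xy}}$ is smooth and symmetric. Its differential in $x$ is $-2\ip{\vect{xy}}\cdot$, and its Hessian in $x$ at $x=y$ is $2\ip\cdot\cdot$.

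\item An \emph{optical function} is a smooth function $f$ with future null gradient. The integral curves of $\nabla f$ are null geodesics on which $f$ is constant, and $f$ strictly increases between the ends of any other causal curve in its domain. Given a smooth future null normal field $k$ along a smooth spacelike submanifold $S$, there is locally an optical function with $f=0$ and $\nabla f=k$ on $S$.
\end{enumerate}
For the last assertion, extend $S$ to a spacelike hypersurface. Choose initial values on it that vanish on $S$ and have differential $\ip k\cdot$ there. Then solve $\ip{\nabla f}{\nabla f}=0$ by characteristics \cite[\S3.2]{Ev}.

\subsection*{Saying `near $p$'}

Using a fresh variable $b$ at each occurrence, define
\[\P^*\varphi:=\P\Big(\P\big(\varphi\wedge b\wedge\H(\varphi\to b)\big)\wedge\P\big(\varphi\wedge\neg b\wedge\H(\varphi\to\neg b)\big)\Big),\]
and define $\F^*$ dually. With fresh variables $v,v'$, put
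\[\near(\psi):=\P^*v\wedge\F^*v'\wedge\G\H(\P v\wedge\F v'\to\psi).\]
Part (a) of the next lemma is the observation behind the `after formula' of Shapirovsky and Shehtman \cite{SS05}. For general spacetimes it appears in \cite[Lemma~4.5]{LS}.

\begin{lemma}\label{lem:near}
\leavevmode
\begin{enumerate}[(a)]
\item If $\P^*\varphi$ holds at $x$, then $\varphi$ holds at some point $\prec x$. Dually for $\F^*$.
\item If $\near(\psi)$ holds at $p$, then $\psi$ holds near $p$.
\item If $\psi$ holds near $p$ and $V$ is strongly causal at $p$, then the fresh variables can be assigned so that $\near(\psi)$ holds at $p$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are $y_1,y_2<y<x$, where $y_1,y_2$ are distinct, incomparable, and satisfy $\varphi$. Fix a causal curve from $y$ to $x$. If neither $y_i\prec x$, then by (G1) this curve is a null geodesic and both $y_i$ lie on its backward extension. They would then be equal or comparable.

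(b) Take $y\prec p\prec y'$ with $v$ true at $y$ and $v'$ true at $y'$. Then $\psi$ holds on the open set $\{x: y\prec x\prec y'\}$.

(c) Take a causally convex open neighbourhood of $p$, inside a convex normal one, on which $\psi$ holds. Within it, let $v$ hold at just two spacelike separated points $\prec p$, distinguished by $b$. Treat $v'$ dually.
\end{proof}

\subsection*{Sheets}

For $1\leq i\leq n+1$, take variables $u_i,d_i,a_i,a_i'$ and put
\begin{gather*}
h_i:=\neg\P u_i\wedge\neg\F d_i,\\
\alpha_i:=a_i\wedge\F\H(\P a_i\to\P u_i),\qquad
\alpha_i':=a_i'\wedge\P\G(\F a_i'\to\F d_i).
\end{gather*}
Let $U_i$, $D_i$ and $N_i$ be the truth sets of $\P u_i$, $\F d_i$ and $h_i$. Throughout $V$, the set $U_i$ is upward closed and $D_i$ is downward closed. We call $N_i$ a \emph{sheet}, and assume from now on that $p$ lies on every sheet. All conditions with Roman numerals are to hold near $p$.

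\begin{enumerate}[label=\Roman*.,ref=\Roman*,series=conditions]
\item\label{c:first} The two sides of a sheet are disjoint, and $a_i$ and $a_i'$ are false:
\[\neg(\P u_i\wedge\F d_i)\wedge\neg a_i\wedge\neg a_i'.\]
\item\label{c:open} Both sides are open:
\[(\P u_i\to\P^*\alpha_i)\wedge(\F d_i\to\F^*\alpha_i').\]
\item\label{c:rays} Light rays run through the sheet:
\[h_i\to\P\alpha_i\wedge\F\alpha_i'.\]
\end{enumerate}

Recall that a function is $C^{1,1}$ if it has a Lipschitz derivative. We obtain this regularity by comparing sheets with light cones, a standard technique for rough null hypersurfaces; see \cite{Ga}.

\begin{lemma}\label{lem:sheet}
\leavevmode
\begin{enumerate}[(a)]
\item Suppose \ref{c:first}--\ref{c:rays} hold near $p$. Then near $p$ there is a $C^{1,1}$ function $f_i$ that is positive on $U_i$, zero on $N_i$, and negative on $D_i$. For $x\in N_i$, the vector $k_i(x)=\nabla f_i(x)$ is future null. The geodesic with this tangent, called the \emph{generator} through $x$, stays in $N_i$ as long as it stays near $p$. Every causal curve between two points of $N_i$ near $p$ follows a generator.
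\item Suppose $V$ is strongly causal at $p$, and $f$ is an optical function near $p$ with $f(p)=0$. Then the variables for the $i$th sheet can be assigned so that \ref{c:first}--\ref{c:rays} hold near $p$, with $f_i=f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We omit the index $i$.

(a) Let $W$ be a convex normal neighbourhood of $p$ on which the conditions hold. By (G1), the closure $\overline U$ is upward closed, and $x\in\overline U$ and $x\prec y$ imply $y\in U$. Every $\alpha$-point lies in $\overline U$, since the interior of a causal curve from it to its $\F$-witness lies in $U$. The dual statements hold for $D$. Hence $U\cap W$ and $D\cap W$ are open by \ref{c:open}, and $N\cap W=\overline U\cap\overline D\cap W$ by \ref{c:first} and \ref{c:rays}. In particular, no two points of $N\cap W$ are $\prec$-related.

Let $x\in N\cap W$. By \ref{c:rays}, a causal curve runs from an $\alpha$-point through $x$ to an $\alpha'$-point. It lies in $\overline U\cap\overline D$, and both its ends are outside $W$. Its passage through $W$ at $x$ therefore lies in $N$, and is an unbroken null geodesic by (G1). This will be the generator. Any causal curve joining $x$ to another point of $N\cap W$ follows it, since otherwise adding a piece of the generator would produce a corner.

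Choose coordinates $(t,\xi)$ with $\partial_t$ future timelike, and a small box about $p$ whose top is $\succ p$ and whose bottom is $\prec p$. Each vertical segment of the box runs from $D$ to $U$. It meets $N$ by connectedness, and only once. So $N$ is a graph $t=F(\xi)$, with $U$ above it and $D$ below it.

For $x=(F(\xi),\xi)$ near $p$, follow the generator in both directions to points $x^-,x^+$ on a fixed small coordinate sphere about $p$. Near $x$, the cones $\sigma(x^\pm,\cdot)=0$ are smooth graphs through $x$, both with tangent space orthogonal to the generator. By compactness, they are graphs over a ball of fixed radius, with uniformly bounded second derivatives. The sheet lies between them. Thus $F$ is differentiable, and
\[|F(\xi')-F(\xi)-dF_\xi(\xi'-\xi)|\leq K|\xi'-\xi|^2\]
for a constant $K$ and all small $\xi,\xi'$. Apply this to the pairs $(\xi,\xi')$, $(\xi,\xi'+\eta)$ and $(\xi',\xi'+\eta)$, where $|\eta|=|\xi'-\xi|$. We obtain $|(dF_{\xi'}-dF_\xi)\eta|\leq6K|\eta|^2$, so $dF$ is Lipschitz. Take $f_i=t-F(\xi)$.

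(b) Take a small causally convex open $W\ni p$ on which $f$ is defined and the time coordinate $t$ has timelike gradient. Let $u$ and $d$ hold on the parts of $W$ where $f>0$ and $f<0$. Within $W$, these are also the truth sets of $\P u$ and $\F d$.

Choose $x^-\in W$ before $p$ on its generator. Let $a$ hold on a small open piece $S$ of $\{f=0,\ t=t(x^-)\}$ around $x^-$. Then $S$ is an antichain, and a spacelike submanifold of dimension $n-2\geq1$. Let $\tilde f$ be an optical function vanishing on $S$ whose gradient there points in the \emph{other} null normal direction.

For $y\in S$, take $y'$ slightly after $y$ along $\nabla\tilde f$. A causal curve from $S$ to $y'$ stays in $W$, and is short because $t$ changes little along it. As $\tilde f$ vanishes at both ends, the curve follows $\nabla\tilde f$. So $f>0$ on it except at its start. Thus $y'$ satisfies $\H(\P a\to\P u)$, and $\alpha$ holds exactly on $S$.

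Every generator passing near $p$ meets $S$, which gives the past half of \ref{c:rays}. It also shows that every point near $p$ with $f>0$ has a nonempty open subset of $S$ in its $\prec$-past. If the fresh variable $b$ of $\P^*\alpha$ holds on a dense and codense subset of $S$, we get the past half of \ref{c:open}. The future halves are dual, and \ref{c:first} is clear.
\end{proof}

The next lemma lets us disregard the rest of spacetime, where our conditions may fail.

\begin{lemma}[Confinement]\label{lem:confine}
Suppose \ref{c:first}--\ref{c:rays} hold near $p$, and $k_i(p)$ and $k_j(p)$ are not parallel. There is a constant $K$ such that the following holds for $x$ near $p$. If a causal curve starts outside $D_i\cup D_j$ and ends at $x$, or starts at $x$ and ends outside $U_i\cup U_j$, then it stays near $p$ and has length at most $K|f_i(x)+f_j(x)|$.
\end{lemma}

\begin{proof}
The gradient of $f=f_i+f_j$ at $p$ is future timelike. So for some $K$, we have $df(w)\geq|w|/K$ for all future causal vectors $w$ in a fixed ball about $p$. A curve of the first kind avoids $D_i\cup D_j$ altogether, so $f\geq0$ on its part within the ball. Followed backwards from $x$, it can therefore travel at most $Kf(x)$ in the ball. For $x$ near $p$, it cannot reach the boundary. The second case is dual.
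\end{proof}

Put $\ell_r:=h_1\wedge\dots\wedge h_r$.

\begin{enumerate}[resume*=conditions]
\item\label{c:distinct} Different sheets have different generators: for $i\neq j$,
\[h_i\wedge h_j\to\neg\F(h_i\wedge h_j).\]
\item\label{c:indep} The first $n$ sheets meet transversally: for $2\leq r\leq n-1$,
\[h_{r+1}\wedge\P\ell_{r+1}\to\P(\ell_r\wedge\neg h_{r+1}).\]
\end{enumerate}

\begin{lemma}\label{lem:indep}
Suppose \ref{c:first}--\ref{c:rays} hold near $p$. Then \ref{c:distinct} and \ref{c:indep} hold near $p$ if and only if $k_1(p),\dots,k_{n+1}(p)$ are pairwise non-parallel and the first $n$ are linearly independent.
\end{lemma}

\begin{proof}
A common generator through $p$ violates \ref{c:distinct}. If there is none, then \ref{c:distinct} holds, since by Lemma~\ref{lem:confine} a violating curve would have length zero. So assume the vectors $k_i=k_i(p)$ are pairwise non-parallel.

Suppose \ref{c:indep} holds, but $k_{r+1}$ is in the span of $k_1,\dots,k_r$, where $2\leq r<n$. For small $s>0$, apply \ref{c:indep} at $z=\exp_p(sk_{r+1})$. We get $y<z$ with $y\in N_1\cap\dots\cap N_r$ and $y\neq p$. By confinement, $y\to p$ as $s\to0$, and $\sigma(y,z)\geq0$. View $y$ as a coordinate vector. Since $f_i$ is $C^{1,1}$, we have $\ip{k_i}y=O(|y|^2)$ for $i\leq r$, and hence also for $i=r+1$. The metric is negative definite on $k_1^\perp\cap k_2^\perp$, so $\ip yy\leq-\kappa|y|^2$ for a constant $\kappa>0$. By (G2) and Taylor's theorem,
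\[\sigma(y,z)=-2s\ip{k_{r+1}}y+\ip yy+o(|y|^2)<0\]
for small $s$. This is a contradiction.

Conversely, suppose $k_1,\dots,k_n$ are independent. Let $z\in N_{r+1}$ be near $p$, and let $x<z$ satisfy $\ell_{r+1}$. By confinement $x$ is near $p$, and $\vect{xz}$ is a positive multiple of $k_{r+1}(x)$. This vector is not normal to the manifold $N_1\cap\dots\cap N_r$. By (G2), that manifold contains points $y$ arbitrarily close to $x$ with $\sigma(y,z)>0$. For these we have $y\prec z$, and hence $y\notin N_{r+1}$.
\end{proof}

\subsection*{A curve and its return map}

Assume now that \ref{c:first}--\ref{c:indep} hold near $p$. Put
\[\ell:=\ell_{n-1},\qquad\ell^+:=\ell\wedge\F d_n,\qquad\low:=\neg\P u_n\wedge\neg\P u_{n+1}.\]
By the implicit function theorem, $\ell$ defines near $p$ a spacelike $C^{1,1}$ curve $L$, which crosses $N_n$ transversally at $p$. We identify its points with the values of a regular $C^{1,1}$ parameter $s$, so that $p$ is $0$ and $\ell^+$ defines the half $L^+$ where $s>0$.

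For $z$ near $p$, let $I_z$ be the set of $\ell$-points $\prec z$, and $J_z$ the set of $\ell$-points $<z$. By confinement, these are subsets of $L$ that shrink to $p$ as $z\to p$, and they can be computed using (G2). The function $s\mapsto\sigma(s,z)$ is strictly concave near $0$. Indeed, its derivative is Lipschitz, and its second derivative is almost everywhere the sum of two terms. The Hessian term is close to $2\ip{L'(0)}{L'(0)}<0$. The other term is small, because $L''$ is bounded and $d\sigma$ vanishes at $(p,p)$. Moreover, the time orientation of $\vect{sz}$ is constant on any nondegenerate interval where $\sigma\geq0$. Consequently:
\begin{equation}\label{eq:interval}
\begin{gathered}
\text{either $I_z$ is a nonempty open interval with closure $J_z$,}\\
\text{or $I_z$ is empty and $J_z$ has at most one point.}
\end{gathered}
\end{equation}

For $i\neq j$ we have $\ip{k_i(p)}{k_j(p)}>0$. So the generator of $N_i$ through a point $x$ near $p$ meets $N_j$ near $p$ in exactly one point $\pi_{i,j}(x)$, which depends continuously on $x$. For $m\neq i$, the map $\pi_{i,j}$ restricts to a homeomorphism from $N_m\cap N_i$ to $N_i\cap N_j$ near $p$, with inverse $\pi_{i,m}$. Put
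\[\rho_j=\pi_{2,1}\circ\pi_{j,2}\circ\pi_{1,j}\quad(j=n,n+1),\qquad g=\rho_{n+1}\circ\rho_n.\]
The \emph{return map} $g$ is a local homeomorphism of $N_1\cap N_2$ fixing $p$.

We express these notions by the following modalities. In the first line, $\varphi'$ stands for $h_i\wedge h_j\wedge\varphi$.
\begin{align*}
\X_{i,j}\varphi&:=\varphi'\vee\F\varphi'\vee\P\varphi'\\
\X\varphi&:=\X_{1,n}\X_{n,2}\X_{2,1}\X_{1,n+1}\X_{n+1,2}\X_{2,1}\varphi\\
\Meet\varphi&:=\neg h_1\wedge\P(h_1\wedge\P(\ell\wedge\varphi))\\
\Op\varphi&:=\F(h_1\wedge\F(\neg h_1\wedge\low\wedge\varphi))\\
\Cl\varphi&:=\F(\low\wedge\varphi)
\end{align*}

\begin{lemma}\label{lem:operators}
Suppose \ref{c:first}--\ref{c:indep} hold near $p$. For $x\in L$ and $z\in V$ near $p$:
\begin{enumerate}[(a)]
\item $\X\varphi$ holds at $x$ if and only if $\varphi$ holds at $g(x)$;
\item $\Meet\varphi$ holds at $z$ if and only if $\varphi$ holds somewhere in $I_z$;
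\item $\Op\varphi$ holds at $x$ if and only if $x\in I_y$ for some $y$ satisfying $\low\wedge\varphi$, and likewise for $\Cl\varphi$ and $J_y$. All such $y$ tend to $p$ as $x$ does.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{lem:confine} keeps all the witnesses, and the curves joining them, near $p$. We apply it to the sheets $i,j$ for $\X_{i,j}$, to the sheets $1,2$ for $\Meet$, and to the sheets $n,n+1$ for $\Op$ and $\Cl$. Part (a) then follows because causal curves between points of a sheet follow generators.

For (b) and (c), it remains to check that $x\prec z$ if and only if $z\notin N_1$ and $x<w<z$ for some $w\in N_1$. If $x\prec z$, then $z\in U_1$, and we take $w$ slightly after $x$ on its generator. Conversely, a curve through such $x,w,z$ starts along a generator and then leaves it. So $x\prec z$ by (G1).
\end{proof}

\section{Reduction from the machine problem}\label{sec:reduction}

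Fix a $\Sigma^1_2$ set $A$ and a number $e$, and take the tiles of the machine from Lemma~\ref{lem:machine}. We place rows along $L^+$ and use $g$ to pass from one configuration to the next. Copying configurations along a dense order is familiar from real-time logic \cite{AH}, where the copying map is a translation.

We use a variable $c$, and a variable $t_{\tau,j}$ for each tile $\tau$ and each \emph{index} $j\in\mathbb Z/3\mathbb Z$. A point satisfying some $t_{\tau,j}$ is a \emph{site}. Let $\site$ be the disjunction of all the $t_{\tau,j}$. Let $\site_j$, $\mathit{up}_a$, $\mathit{down}_a$ and $\mathit{marked}$ be the disjunctions of those with index $j$, with up colour $a$, with down colour $a$, and with the marked tile, respectively. The remaining conditions are as follows.

\begin{enumerate}[resume*=conditions]
\item\label{c:inv} The return map preserves $L^+$:
\[\ell^+\to\X\ell^+.\]
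\item\label{c:unique} Sites lie on $L^+$ and have a single label: for $(\tau,j)\neq(\tau',j')$,
\[t_{\tau,j}\to\ell^+\wedge\neg t_{\tau',j'}.\]
\item\label{c:next} Each site has two matching neighbours:
\begin{align*}
t_{\tau,j}&\to\Cl\Big(\neg\Meet\,\site\wedge\P\big(\ell\wedge\textstyle\bigvee\{t_{\tau',j+1}:\mathrm{left}(\tau')=\mathrm{right}(\tau)\}\big)\Big),\\
t_{\tau,j}&\to\Cl\Big(\neg\Meet\,\site\wedge\P\big(\ell\wedge\textstyle\bigvee\{t_{\tau',j-1}:\mathrm{right}(\tau')=\mathrm{left}(\tau)\}\big)\Big).
\end{align*}
\item\label{c:finite} Each point of $L^+$ has a neighbourhood that omits an index:
\[\ell^+\to\Op\neg(\Meet\,\site_0\wedge\Meet\,\site_1\wedge\Meet\,\site_2).\]
\item\label{c:marked} Marked sites accumulate at $p$:
\[\Meet\ell_n\to\Meet\,\mathit{marked}.\]
\item\label{c:vertical} Tiles match vertically: for each vertical colour $a\neq\varepsilon$,
\[\ell^+\to(\mathit{up}_a\leftrightarrow\X\,\mathit{down}_a).\]
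\item\label{c:orbit} The variable $c$ holds on the orbits of all sites:
\[\ell^+\to(\site\to c)\wedge(c\leftrightarrow\X c).\]
\item\label{c:last} No point of $L^+$ is a limit of $c$-points from both sides:
\[\ell^+\to\Cl(\Meet\top\wedge\neg\Meet c).\]
\end{enumerate}
Let $\psi_e$ be the conjunction of \ref{c:first}--\ref{c:last}, and let
\[\phi_e:=\ell_{n+1}\wedge\near(\psi_e).\]
This formula is computable from $e$ and $n$, and does not depend on the spacetime.

To satisfy it we need the following geometric data. A \emph{return system} at $p$ is a list of optical functions $f_1,\dots,f_{n+1}$ near $p$, all vanishing at $p$, such that:
\begin{itemize}
\item their gradients at $p$ are pairwise non-parallel, and the first $n$ are independent;
\item the curve $L=\{f_1=\dots=f_{n-1}=0\}$ has a smooth regular parameter $s$, zero at $p$, in which $f_n$ and $f_{n+1}$ have negative derivative;
\item the return map of the hypersurfaces $f_i=0$ preserves $L$, with $g(s)=s-s^2+O(s^3)$.
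\end{itemize}

\begin{theorem}\label{thm:reduction}
Let $V$ be a spacetime of dimension $n\geq3$.
\begin{enumerate}[(a)]
\item If $\phi_e$ is satisfiable in $(V,<)$, then $e\in A$.
\item If $e\in A$, and $V$ is strongly causal at $p$ and has a return system at $p$, then $\phi_e$ is satisfiable at $p$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{From a model to a run.} Let $\phi_e$ hold at $p$. By Lemma~\ref{lem:near}, all the conditions hold near $p$, so Section~\ref{sec:local} applies. We work on a short initial segment of $L^+$. By \ref{c:inv}, the map $g$ is an increasing homeomorphism from it onto another initial segment.

By \ref{c:unique}, \ref{c:next} and \eqref{eq:interval}, a site of index $j$ has immediate neighbours of indices $j+1$ and $j-1$ among the sites. These lie on opposite sides of it. If sites accumulated at a point of $L^+$, every neighbourhood of that point would contain three consecutive sites, contrary to \ref{c:finite}. On the other hand, applying \ref{c:marked} at points $z\succ p$ tending to $p$ shows that marked sites accumulate at $p$. So the sites near $p$ form a decreasing sequence $x_0,x_1,\dots$ of parameters tending to $0$.

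The indices increase cyclically in one direction along this sequence, and the tiles match horizontally when read in that direction. There are infinitely many marked tiles, and hence infinitely many separators.

By \ref{c:vertical}, near $p$ the map $g$ takes the sites onto the sites whose down colour is not $\varepsilon$. Write $g(x_k)=x_{\gamma(k)}$ for large $k$. The function $\gamma$ is strictly increasing and omits infinitely many values, since marked tiles have down colour $\varepsilon$. Hence $\gamma(k)>k$ for large $k$. Also, $g$ takes separators onto separators. There is therefore a constant $d\geq1$ such that $g$ takes the $j$th separator to the $(j+d)$th, for all large $j$.

It follows that the up word of the $j$th row is the down word of the $(j+d)$th, with $\varepsilon$ deleted. Fix a large $j$ whose row contains a marked tile. The up words of rows $j,j+d,j+2d,\dots$ form an infinite run starting in state $q_*$. The map $g$ takes each square's site in one of these rows to its site in the next.

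If a square has site $x$ in row $j+md$, assign it the point $g^{-m}(x)$. This point does not depend on $m$, lies between the separators bounding row $j$, and satisfies $c$ by \ref{c:orbit}. Any two squares occur together in some row, so the assignment is strictly monotone on the limit order.

Suppose $e\notin A$. Lemma~\ref{lem:machine}(b) then gives a strictly increasing map $\iota$ from $\mathbb Q$ to the $c$-points between these separators. The increasing real function $r\mapsto\sup\{\iota(q):q<r\}$ has a point of continuity. Its value there is a limit of $c$-points from both sides. This contradicts \ref{c:last} and \eqref{eq:interval}.

\smallskip
\emph{From a run to a model.} Use Lemma~\ref{lem:sheet}(b) to realise the return system by sheets. Then \ref{c:first}--\ref{c:inv} hold near $p$, by Lemmas \ref{lem:indep} and~\ref{lem:operators}.

We first check that enough intervals are available. Fix $K$. For small $s>0$, we claim that every interval $(s_1,s_2)$ with distinct endpoints within $Ks^2$ of $s$ is $I_z$ for some $z$ satisfying $\low$. Choose a future timelike $T$ at $p$, orthogonal to $L'(0)$, with $T+L'(0)$ null. Follow a null geodesic from $s_1$ with initial tangent $T+L'(0)+O(s)$. After parameter $\delta=s_2-s_1$, its displacement from $s_2$ is $\delta T+o(\delta)$. So $\sigma(s_2,\cdot)$ changes from negative to positive along it, and vanishes at some point $z$. As also $\sigma(s_1,z)=0$, concavity gives $I_z=(s_1,s_2)$. The point $z$ is within $O(s^2)$ of $s$, so $f_n(z)$ and $f_{n+1}(z)$ are negative. This proves the claim.

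Take the run from Lemma~\ref{lem:machine}(a), with limit order $\Omega$. Fix a small $s_0>0$, so that $g^m(s_0)$ decreases to $0$. Choose an order-reversing embedding $\iota:\Omega\to(g(s_0),s_0)$. For $m\geq1$, put a separator at $g^m(s_0)$, and place the row for the $m$th step so that the tile of square $w$ is at $g^m(\iota(w))$. Assign the indices cyclically towards $p$. Let $c$ hold on
\[\bigcup_{m\geq0}g^m\big[\iota[\Omega]\cup\{s_0\}\big].\]

The sites accumulate only at $p$, and consecutive sites near $s$ are $O(s^2)$ apart. With the claim and Lemma~\ref{lem:operators}, this gives \ref{c:unique}--\ref{c:finite} near $p$. Condition \ref{c:marked} holds because infinitely many rows contain the marked tile. Conditions \ref{c:vertical} and \ref{c:orbit} hold near $p$ by construction. Since $\Omega$ is well-ordered, each point of $L^+$ has an adjacent open interval without $c$-points on the side facing $p$. With the claim, this gives \ref{c:last}. Lemma~\ref{lem:near}(c) completes the valuation.
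\end{proof}

\section{Spacetime frames}\label{sec:frames}

It remains to show that curvature never prevents the existence of a return system.

\begin{lemma}\label{lem:system}
Every point of every spacetime of dimension $n\geq3$ has a return system.
\end{lemma}

\begin{proof}
Take normal coordinates at $p$ with orthonormal basis $T,e_1,\dots,e_{n-1}$. The metric coefficients differ from the flat ones by $O(|x|^2)$, and the Christoffel symbols are $O(|x|)$. So a geodesic that starts $O(s)$ from $p$, with bounded velocity, deviates from a straight line by $O(s^3)$ over a parameter interval of length $O(s)$. An error of $O(s^2)$ in its initial velocity also contributes $O(s^3)$.

Let $E$ be the coordinate subspace spanned by $e_2,\dots,e_{n-1}$, and let $L$ be the axis $s\mapsto se_2$. Write $K_1=T+e_1$ and $K_2=T-e_1$. The submanifold $E$ has smooth null normal fields $k_i(x)=K_i+O(|x|^2)$, for $i=1,2$. Apply (G3) to obtain $f_1$ and $f_2$. For $3\leq j\leq n-1$, apply (G3) to $L$ and a null normal field equal to $T+e_j$ at $p$, to obtain $f_j$.

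The last two functions come from one construction, applied to
\[\lambda(s)=s\quad\text{for }f_n,\qquad\lambda(s)=2s-s^2\quad\text{for }f_{n+1}.\]
Slide $L$ along the generators of $f_1=0$ to the spacelike curve
\[L_\lambda(s)=\exp_{se_2}\big(\lambda(s)k_1(se_2)\big)=se_2+\lambda(s)K_1+O(s^3).\]
For small $\zeta$ in the span of $e_3,\dots,e_{n-1}$, put $w=\lambda'(s)e_2+\zeta$. In the flat metric, $K_2+2w+|w|^2K_1$ is null and orthogonal to $e_2+\lambda'(s)K_1$. The Jacobian of these two equations with respect to the coefficients of $e_2$ and $K_1$ is invertible. Correcting these coefficients therefore gives a smooth family of future null normals to $L_\lambda$ in the true metric,
\[k(s,\zeta)=K_2+2w+|w|^2K_1+O(s^2).\]

Follow the geodesic from $L_\lambda(s)$ with this tangent to $f_2=0$, and then follow a generator to $E$. The point $x=\Phi(s,\zeta)$ reached is found by solving
\[\exp_{L_\lambda(s)}\big(\mu\,k(s,\zeta)\big)=\exp_x\big(\mu' k_2(x)\big)\]
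for small $\mu,\mu'\in\R$ and $x\in E$. Since $w\neq0$, the vectors $k(0,\zeta)$ and $K_2$ together with $E$ span the tangent space. So the solution is smooth, and is within $O(s^3)$ of the flat solution. The latter has $\mu=-\lambda(s)/|w|^2$, giving
\[\Phi(s,\zeta)=se_2-\frac{2\lambda(s)}{|w|^2}\,w+O(s^3).\]

We now choose $\zeta$ so that the point returns exactly to $L$. The function $\Phi(s,\zeta)/s$ extends smoothly to $s=0$. There its component in the span of $e_3,\dots,e_{n-1}$ is
\[-\frac{2\lambda'(0)\,\zeta}{\lambda'(0)^2+|\zeta|^2},\]
which vanishes at $\zeta=0$ with invertible derivative. The implicit function theorem gives a smooth $\zeta(s)=O(s^2)$ with $\Phi(s,\zeta(s))\in L$. (For $n=3$ there is nothing to solve.) Apply (G3) to the curve $L_\lambda$ and the field $k(s,\zeta(s))$ to obtain the optical function.

By construction, $\rho_n$ and $\rho_{n+1}$ preserve $L$, and act on it by $s\mapsto s-2\lambda(s)/\lambda'(s)+O(s^3)$. That is,
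\[\rho_n(s)=-s+O(s^3),\qquad\rho_{n+1}(s)=-s-s^2+O(s^3),\]
so $g(s)=s-s^2+O(s^3)$. The gradients at $p$ are
\[T+e_1,\quad T-e_1,\quad T+e_3,\ \dots,\ T+e_{n-1},\quad 2T+2e_2,\quad 5T+3e_1+4e_2.\]
They are pairwise non-parallel, and the first $n$ are independent. In particular, $f_1=\dots=f_{n-1}=0$ defines exactly $L$ near $p$. The last two gradients have negative inner product with $e_2$, as required.
\end{proof}

\begin{theorem}\label{thm:spacetime}
Let $n\geq3$, and let $\mathcal K$ be a class of $n$-dimensional spacetimes, some member of which is strongly causal at some point. Then validity of temporal formulas over $\mathcal K$, with accessibility relation $<$, is $\Pi^1_2$-hard under many-one reductions.
\end{theorem}

\begin{proof}
Let $A$ be $\Sigma^1_2$. By Theorem~\ref{thm:reduction} and Lemma~\ref{lem:system}, the formula $\neg\phi_e$ is valid over $\mathcal K$ if and only if $e\notin A$.
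\end{proof}

None of these logics is decidable or recursively axiomatisable. In dimension four, for example, $\mathcal K$ may consist of Minkowski, Schwarzschild or de Sitter spacetime, of a Kerr exterior, or of any Friedmann--Lema\^itre--Robertson--Walker spacetime. It may also be the class of all vacuum spacetimes, of all globally hyperbolic spacetimes, or of all spacetimes of that dimension.

\section{An upper bound in dimension three}\label{sec:upper}

We code a spacetime by a real that describes a countable atlas. The code lists the chart domains and overlaps as unions of rational balls. It also lists the values at rational points of the transition maps, the metric, and a future timelike vector field. Being a code is a $\Pi^1_1$ property, and so are strong causality and the absence of closed causal curves.

\begin{theorem}\label{thm:upper}
Let $\mathcal K$ be a class of three-dimensional spacetimes without closed causal curves, given by a $\Sigma^1_2$ set of codes. Then validity over $\mathcal K$, with accessibility relation $<$, is $\Pi^1_2$. If some member of $\mathcal K$ is strongly causal at some point, it is $\Pi^1_2$-complete.
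\end{theorem}

This covers the class of all strongly causal three-dimensional spacetimes, and each single one that has a computable code. The idea is to guess countably much of a model. What remains is a system of finite constraints, to which compactness applies.

\smallskip\noindent\emph{Sketches.} Fix $V\in\mathcal K$ and a formula $\phi$. A \emph{type} is a set of subformulas of $\phi$ that respects the Boolean connectives. Let $\Theta$ be the set of subformulas $\theta$ of the form $\F\psi$ or $\P\psi$, and write $\theta^\circ$ for $\psi$. Let $<_\theta$ and $\prec_\theta$ be $<$ and $\prec$ in the first case, and their converses in the second. In the arguments below we treat $\theta=\F\psi$, the other case being dual.

A labelling $\lambda$ of $Y\subseteq V$ by types is \emph{correct} if, for all $x\in Y$ and $\theta\in\Theta$,
\[\theta\in\lambda(x)\iff\exists y\in Y\ (x<_\theta y\text{ and }\theta^\circ\in\lambda(y)).\]
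Thus $\phi$ is satisfiable in $V$ if and only if it occurs in a correct labelling of $V$. A \emph{sketch} is a countable set $Z\subseteq V$ with a correct labelling $\lambda_0$ in which $\phi$ occurs. It determines open sets
\[O_\theta=\{x:x\prec_\theta z\text{ for some }z\in Z\text{ with }\theta^\circ\in\lambda_0(z)\},\]
with boundaries $B_\theta$. By (G1), both $O_\theta$ and its closure are downward closed, and no two points of $B_\theta$ are $\prec$-related. Every causal curve between two points of $B_\theta$ is therefore a null geodesic within $B_\theta$.

Call $x$ \emph{branching} if, for some $\theta$, three null geodesic segments in $B_\theta$ leave $x$ in different directions, all increasing for $<_\theta$. The next lemma, a relative of Moore's triod theorem \cite{Moore}, is the only use of the dimension.

\begin{lemma}\label{lem:branch}
There are only countably many branching points.
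\end{lemma}

\begin{proof}
Otherwise there are a $\theta$ and a convex normal neighbourhood $W$ such that uncountably many $x\in B_\theta\cap W$ have points $y_1,y_2,y_3\in B_\theta\cap W$ with $\vect{xy_i}$ null and pairwise non-parallel. Choose one tuple $(x,y_1,y_2,y_3)$ for each such $x$. Some tuple is then a limit of others $(x^j,y_1^j,y_2^j,y_3^j)$, and we may assume that $(x^j-x)/|x^j-x|$ converges to a vector $w\neq0$. We have
\[\sigma(x^j,y_i)\leq0=\sigma(x,y_i),\qquad\sigma(x,y_i^j)\leq0=\sigma(x^j,y_i^j).\]
Dividing by $|x^j-x|$ and taking limits gives $\ip{\vect{xy_i}}w=0$ for $i=1,2,3$. But three pairwise non-parallel null vectors are independent, so they span the tangent space. Hence $w=0$, a contradiction.
\end{proof}

\noindent\emph{Cells.} The \emph{status} of a point records, for each $\theta$, whether it lies in $O_\theta$, in $B_\theta$, or outside $\overline{O_\theta}$. Each maximal null geodesic is injective, and divides into finitely many maximal intervals of constant status. The interior of such an interval is an \emph{edge} if it is nonempty and lies in some $B_\theta$. An edge is ordered by $<$ like $\R$.

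If $x$ lies on an edge and in $B_\theta$, then the whole edge lies in $B_\theta$. By (G1), every causal curve joining $x$ to another point of $B_\theta$ then follows the geodesic of that edge. In particular, distinct edges are disjoint. We partition $V$ into \emph{cells}: the edges, and the singletons of the remaining points.

For distinct cells $C,C'\subseteq B_\theta$, write $C\to_\theta C'$ if $x<_\theta y$ for some $x\in C$ and $y\in C'$. Both cells are then intervals of one geodesic, so this holds for all such $x$ and $y$. If $C$ contains a non-branching point, there are only finitely many such $C'$. Indeed, they lie on at most two geodesics, and the part of a geodesic in $B_\theta$ consists of finitely many edges and points.

\smallskip\noindent\emph{Summaries.} Call the sketch \emph{good} if $Z$ contains every branching point and the following holds. Whenever a cell $C$ meets $Z$ and $x\in C$, there are $z,z'\in Z\cap C$ with $z\leq x\leq z'$ and $\lambda_0(z)=\lambda_0(z')$.

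For $\Delta\subseteq\Theta$, call a labelling $\lambda$ of a cell $C$ \emph{$\Delta$-correct} if, for all $x\in C$ and $\theta\in\Theta$:
\begin{itemize}
\item if $x\in O_\theta$, then $\theta\in\lambda(x)$;
\item if $x\notin\overline{O_\theta}$, then $\theta,\theta^\circ\notin\lambda(x)$;
\item if $x\in B_\theta$, then $\theta\in\lambda(x)$ exactly when $\theta\in\Delta$ or some $y\in C$ has $x<_\theta y$ and $\theta^\circ\in\lambda(y)$.
\end{itemize}
Whether a set of types is the range of a $\Delta$-correct labelling of $C$ depends only on that set, on $\Delta$, on the status of $C$, and on whether $C$ is an edge. It is decidable from these data and $\phi$. For an edge, it is the satisfiability of an $(\F,\P)$-formula over the real line, with one variable for each type, and that problem is decidable \cite{BG}.

A \emph{summary} assigns a set $S(C)$ of types to each cell, subject to the constraints below. Here $\Delta(C)$ is the set of $\theta$ such that $\theta^\circ\in\bigcup S(C')$ for some $C'$ with $C\to_\theta C'$.
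\begin{enumerate}[label=(S\arabic*)]
\item If $C$ meets $Z$, then $S(C)=\lambda_0[Z\cap C]$.
\item If $C\to_\theta C'$ and $\theta^\circ\in\bigcup S(C')$, then $\theta$ belongs to every member of $S(C)$.
\item If $C$ misses $Z$, then $S(C)$ is the range of a $\Delta(C)$-correct labelling of $C$.
\end{enumerate}

\begin{lemma}\label{lem:summary}
The formula $\phi$ is satisfiable in $V$ if and only if some good sketch has a summary.
\end{lemma}

\begin{proof}
Let $\phi$ occur in a correct labelling $\lambda$ of $V$. Choose a countable dense subset of each $\lambda^{-1}(\tau)$, and close their union under witnesses for members of $\Theta$. This gives a sketch. By density, enlarging it within $\lambda$ does not change the sets $O_\theta$, the cells, or the branching points.

Add the branching points, using Lemma~\ref{lem:branch}. Then close, in $\omega$ stages, under two operations. One adds witnesses. The other adds a countable cofinal and coinitial subset of $C\cap\lambda^{-1}(\tau)$, for each type $\tau$ and each cell $C$ already met. The result is a good sketch. Every point labelled with $\theta^\circ$ lies in $\overline{O_\theta}$, so all witnesses for $\theta$ at a point of $B_\theta$ lie in $B_\theta$. It follows that $S(C)=\lambda[C]$ is a summary.

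Conversely, take a good sketch and a summary. Label the cells missing $Z$ as in (S3). Label $Z$ by $\lambda_0$. Give every other point $x$ the common label of a pair $z\leq x\leq z'$ supplied by goodness. The resulting $\lambda$ has $\lambda[C]=S(C)$ for every cell, and every point labelled with $\theta^\circ$ lies in $\overline{O_\theta}$. We check correctness for $\theta$ at $x\in C$.

Suppose $C$ misses $Z$. If $x\in O_\theta$, there is a witness in $Z$, and if $x\notin\overline{O_\theta}$, there is no witness. If $x\in B_\theta$, every witness lies in $B_\theta$, and there is one outside $C$ exactly when $\theta\in\Delta(C)$. In each case (S3) gives the right label.

Suppose $C$ meets $Z$, and take $z\leq x\leq z'$ in $Z\cap C$ with the same label as $x$. If $\theta\in\lambda(x)$, then a witness for $z'$ serves for $x$. Now let $x<y$ and $\theta^\circ\in\lambda(y)$. We show that $\theta\in\lambda_0(z)$. This follows from the correctness of $\lambda_0$ if $z\in O_\theta$. It does so also if $y\in C$, since then $y$ is $\leq$ a point of $Z$ with the same label. In the remaining case $z,y\in B_\theta$ lie in different cells, and (S2) applies.
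\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For a good sketch, each instance of (S1)--(S3) involves finitely many cells, and each cell has finitely many possible values. By compactness, a summary exists unless some finite set of instances is unsatisfiable. We show that goodness is $\Pi^1_1$, and that the existence of such a finite set is $\Sigma^1_1$, uniformly in $\phi$, the code and the sketch.

The relation $\exp_x(w)=y$ is arithmetical in the code, by solving the geodesic equation in finitely many charts. So is $\prec$, by using polygonal curves with rational interior vertices. Hence status is arithmetical. The relation $<$ and the property of being branching are $\Sigma^1_1$. So it is a $\Pi^1_1$ condition that $Z$ contains all branching points. Assume that it does.

Every member of a countable set of reals that is arithmetical in $\alpha$ is hyperarithmetical in $\alpha$. Moreover, $\Pi^1_1$ is closed under existential quantification over the reals hyperarithmetical in $\alpha$ \cite[4F.1, 4D.3]{Mo}. Thus quantifiers over such countable sets preserve both $\Sigma^1_1$ and $\Pi^1_1$.

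Name a cell by any of its points. Each of the following can be expressed from arithmetical relations by such quantifiers alone.
\begin{itemize}
\item `$x$ lies on an edge', `$x$ and $y$ lie in the same cell', and the order within a cell. There is at most one edge direction at $x$, and at most one parameter at which its geodesic reaches $y$. Constancy of status around a point can be tested at rational parameters.
\item `The cell of $x$ meets $Z$', and the value prescribed by (S1).
\item For $x$ in a cell $C$ missing $Z$: `$C\to_\theta C'$, where $C'$ is the cell of $y$', and `$y_1,\dots,y_r$ name all the cells $C'$ with $C\to_\theta C'$'. There are at most two relevant directions at $x$. Along each, every such cell contains a point whose parameter is rational, or is one of the finitely many at which the status changes.
\end{itemize}
It follows that goodness is $\Pi^1_1$, and that being an instance of (S1) or (S3) is $\Sigma^1_1$. Being an instance of (S2) is $\Sigma^1_1$ because $<$ is. Once we know which names denote the same cell, the unsatisfiability of a finite set of instances is decidable. This proves both assertions.

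Finally, being a sketch is expressed from $<$ by Boolean connectives and number quantifiers, so it is $\Sigma^1_2$. By Lemma~\ref{lem:summary}, $\phi$ is satisfiable over $\mathcal K$ if and only if there are a code in the given set and a good sketch with no finite unsatisfiable set of instances. This is a $\Sigma^1_2$ statement. Completeness follows from Theorem~\ref{thm:spacetime}.
\end{proof}

\section{Open problems}\label{sec:problems}

\begin{enumerate}[(1)]
\item Determine the exact complexity of validity with accessibility $<$ for curved spacetimes of dimension $n\geq4$. Is it the same for all strongly causal $n$-dimensional spacetimes with computable codes?
\item Our formulas use both irreflexivity and lightspeed accessibility, in $\alpha_i$ and in condition~\ref{c:distinct}. For which curved spacetimes is validity undecidable with reflexive or slower-than-light accessibility?
\item The formula $\phi_e$ depends on $n$. Is the logic of the class of all spacetimes, of all dimensions together, recursively axiomatisable?
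\end{enumerate}

\end{document}
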